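\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{H}}}

\title[A short proof of the ergodicity conditions]
      {A short proof of the ergodicity conditions for zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akian, Gaubert and Hochart characterized the zero-sum stochastic games, with finite state space, perfect information and bounded payments, whose mean payoff exists and is independent of the initial state under every state-dependent perturbation of the payments. We give a short, self-contained proof of their theorem. It includes their hypergraph criterion, which requires compact action spaces and separately continuous transition probabilities. The main step is an inequality obtained by sorting the coordinates of a vector: if the players have no disjoint dominions, then the oscillation of a vector is at most an explicit multiple of its displacement under the recession function. The ergodic equation is then solved by letting a discount vanish, with no appeal to nonlinear Perron--Frobenius theory. For the ergodic games of this class, the inequality also bounds the oscillation of every solution, and a Markov chain attains the bound.
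\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

A finite Markov chain with transition matrix $P$ has a single final class exactly when the solutions of $P\eta=\eta$ are constant. It is equivalent to ask that the Poisson equation $g+Pu=\lambda\unit+u$ be solvable for every vector $g$, or that the Ces\`aro means of $P^kg$ always tend to a constant vector. Akian, Gaubert and Hochart~\cite{AGH15} extended these equivalences to two-player zero-sum games with finitely many states and bounded payments. The map $x\mapsto g+Px$ becomes the \emph{Shapley operator} $T$ of the game, its linear part becomes the \emph{recession function} of $T$, and the Poisson equation becomes the \emph{ergodic equation}
\begin{equation}\label{e-ergodic}
  T(u)=\lambda\unit+u,\qquad (\lambda,u)\in\R\times\R^n .
\end{equation}

The difficult point is to solve~\eqref{e-ergodic}. In~\cite{AGH15} this is delegated to two results of Gaubert and Gunawardena. The first~\cite[Thm.~13]{GG04} says that if the recession function has only constant fixed points, then the \emph{slice spaces} $\{x\mid \alpha\unit\le T(x)-x\le\beta\unit\}$ are bounded modulo constants. The second~\cite[Thm.~9]{GG04}, which goes back to Nussbaum~\cite{Nus88}, turns an orbit bounded modulo constants into a solution. Its proof identifies the growth rate of the orbit, takes a lower limit, and then runs a monotone iteration. The combinatorial criteria of~\cite{AGH15} come from a separate study of the extremal entries of fixed points, of a Galois connection, and of two Boolean operators.

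Later work removed the bound on the payments. Using accretive operators, Hochart~\cite{Hoc19} proved that~\eqref{e-ergodic} is solvable for all the maps $g+T$ if and only if all slice spaces are bounded modulo constants. Akian, Gaubert and Hochart~\cite{AGH20} showed that this happens if and only if the players have no disjoint \emph{dominions}, which are, informally, sets of states in which a player can keep the game. A condition of this kind was introduced for deterministic games by Gurvich and Lebedev~\cite{GL89}; see also Lins~\cite{Lin23} for a finer existence test. The shortest earlier route known to us from a combinatorial condition to~\eqref{e-ergodic} is that of~\cite[\S2.3]{AGH20}. It extracts two nested subsequences from an unbounded slice space, reads off two dominions, and again relies on~\cite[Thm.~9]{GG04}.

\subsection{Description of the main results}

We give a new proof of the main theorem of~\cite{AGH15}. The terms of its statement are defined in Sections~\ref{sec-games} and~\ref{sec-hyper}.

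\begin{theorem}[{\cite[Thm.~8.1]{AGH15}}]\label{th-main}
Let $\Gamma(r,P)$ be a perfect-information game with state space $S=\{1,\dots,n\}$, arbitrary nonempty action spaces, and bounded payment $r$. Let $T$ be its Shapley operator and $F$ the recession function of $T$. The following are equivalent:
\begin{enumerate}
\item\label{c1} every fixed point of $F$ is constant;
\item\label{c2} for every $g\in\R^n$, the mean payoff vector of $\Gamma(r+g,P)$ exists and is constant;
\item\label{c3} for every $g\in\R^n$, the equation $g+T(u)=\lambda\unit+u$ has a solution $(\lambda,u)\in\R\times\R^n$;
\item\label{c4} no two subsets of $S$ are conjugate for the Galois connection $(\Phi,\Phi^\star)$.
\end{enumerate}
If the action spaces are compact and $P$ is separately continuous (Assumption~\ref{as-A}), they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{4}
\item\label{c5} no two subsets of $S$ are conjugate for the hypergraphs $(\bar G^+,\bar G^-)$.
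\end{enumerate}
In particular, under Assumption~\ref{as-A}, these properties depend only on the support of $P$.
\end{theorem}

A game with properties \eqref{c1}--\eqref{c4} is called \emph{ergodic}. In Section~\ref{sec-cycle} we prove the cycle
\[
 \eqref{c4}\Rightarrow\eqref{c3}\Rightarrow\eqref{c2}\Rightarrow\eqref{c1}\Rightarrow\eqref{c4}.
\]
The last three implications take a few lines each. The first rests on the inequality
\begin{equation}\label{e-intro}
  \max_i x_i-\min_i x_i\le\kappa\,\max_i|F_i(x)-x_i| ,\qquad x\in\R^n,
\end{equation}
which holds, with an explicit constant $\kappa$, when the players have no disjoint dominions (Section~\ref{sec-estimate}). To prove it, we list the states in increasing order of $x_i$ and stop at the first initial segment that is a dominion of the minimizer. The gaps below this point are controlled from the bottom of the list, and the gaps above it from the top. Section~\ref{sec-hyper} derives~\eqref{c5} directly from the definitions. Section~\ref{sec-example} shows that $\kappa$ cannot be lowered in general.

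The new ingredient, to our knowledge, is~\eqref{e-intro} with its two-sided proof. It has several relatives. Bounds are propagated along the arcs of a strongly connected graph in~\cite[Thm.~4]{GG04}. Large gaps in a vector are used to detect dominions by Boros, Elbassioni, Gurvich and Makino~\cite{BEGM10,BEGM18}, and in~\cite{AGH20}. Exponential bounds on a solution of~\eqref{e-ergodic}, for finite games with rational data, are given in~\cite{AGKS22}. The other ideas are borrowed. The vanishing discount method is classical in stochastic control (see, e.g.,~\cite{Ros68}). The last three implications of the cycle are condensed from arguments of~\cite{AGH15}. All of these are proved below, and no result of the papers cited above is used.

\section{Zero-sum games, dominions and conjugate subsets}\label{sec-games}

\subsection{Shapley operators}

The state space is $S=[n]$, where $[k]:=\{1,\dots,k\}$. For $K\subset S$ we write $\unit_K$ for the indicator vector of $K$, and $\unit:=\unit_S$. A vector is \emph{constant} if it is a multiple of $\unit$. We use the sup-norm and the oscillation,
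\[
 \|x\|:=\max_i|x_i|,\qquad \osc{x}:=\max_ix_i-\min_ix_i .
\]

In state $i$ of the game $\Gamma(r,P)$, player \MIN\ picks an action $a\in A_i$ and player \MAX\ replies with $b\in B_i$. Then \MAX\ receives $r_i^{ab}$ from \MIN, and the next state is drawn from the stochastic row vector $P_i^{ab}$. We assume that $C:=\sup|r_i^{ab}|$ is finite, and we set
\[
 T_i(x):=\inf_{a\in A_i}\sup_{b\in B_i}\,(r_i^{ab}+P_i^{ab}x),\qquad
 F_i(x):=\inf_{a\in A_i}\sup_{b\in B_i}P_i^{ab}x .
\]
The \emph{mean payoff vector} is $\lim_{k}T^k(0)/k$, when this limit exists. For $g\in\R^n$, the game $\Gamma(r+g,P)$ has payments $r_i^{ab}+g_i$. Its Shapley operator is $g+T$, and its map $F$ is unchanged.

Both $T$ and $F$ preserve the coordinatewise order and commute with the addition of constant vectors. Hence they are nonexpansive in the sup-norm. Moreover,
\begin{equation}\label{e-basic}
  F(tx)=tF(x)\quad(t\ge0),\qquad \|T(x)-F(x)\|\le C .
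\end{equation}
So $F(x)=\lim_{t\to\infty}T(tx)/t$, that is, $F$ is the recession function of $T$. It fixes the constant vectors, and therefore maps $[0,1]^n$ into itself.

\subsection{Dominions and the Galois connection}

Consider the families
\[
 \F^-:=\{I\subset S\mid F(\unit_{S\setminus I})\le\unit_{S\setminus I}\},\qquad
 \F^+:=\{J\subset S\mid F(\unit_J)\ge\unit_J\}.
\]
Thus $I\in\F^-$ means that $F_i(\unit_{S\setminus I})=0$ for all $i\in I$, and $J\in\F^+$ means that $F_j(\unit_J)=1$ for all $j\in J$. We call the nonempty members of $\F^-$ the \emph{dominions of} \MIN, and those of $\F^+$ the \emph{dominions of} \MAX. The players have \emph{disjoint dominions} if some dominion of \MIN\ misses some dominion of \MAX.

Both families contain $\varnothing$ and $S$. They are closed under union because $F$ preserves the order. So, for every $K\subset S$, there is a greatest member $\Phi(K)$ of $\F^+$ disjoint from $K$, and a greatest member $\Phi^\star(K)$ of $\F^-$ disjoint from $K$. Restricted to $\F^-$ and $\F^+$ respectively, $\Phi$ and $\Phi^\star$ form the Galois connection of~\cite{AGH15}. Two nonempty sets $I,J\subset S$ are \emph{conjugate} for it if $J=\Phi(I)$ and $I=\Phi^\star(J)$.

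\begin{lemma}\label{lem-conj}
Property~\eqref{c4} holds if and only if the players have no disjoint dominions.
\end{lemma}

\begin{proof}
Conjugate sets are disjoint dominions. Conversely, take disjoint dominions $I$ of \MIN\ and $J$ of \MAX\ with $|I|+|J|$ maximal. Since $\Phi(I)$ contains $J$ and is a dominion of \MAX\ disjoint from $I$, it equals $J$. Likewise $\Phi^\star(J)=I$.
\end{proof}

\section{Oscillation of approximate fixed points}\label{sec-estimate}

The finitely many numbers $F_i(\unit_K)$ and $1-F_i(\unit_K)$, with $i\in S$ and $K\subset S$, lie in $[0,1]$ and include $1$. Let $\rho$ be the smallest positive one, and put
\[
 \kappa:=\rho^{-1}+\rho^{-2}+\dots+\rho^{-(n-1)} .
\]

\begin{lemma}\label{lem-sort}
If the players have no disjoint dominions, then $\osc{x}\le\kappa\,\|F(x)-x\|$ for all $x\in\R^n$.
\end{lemma}

\begin{proof}
Put $d:=\|F(x)-x\|$ and number the states so that $x_1\le\dots\le x_n$. Let $p$ be the least index such that $[p]$ is a dominion of \MIN; it exists because $S$ is one. For $1\le k<n$ and $K:=\{k+1,\dots,n\}$, we have
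\begin{equation}\label{e-cut}
  x_1\unit+(x_{k+1}-x_1)\unit_K\;\le\; x\;\le\; x_k\unit+(x_n-x_k)\unit_K .
\end{equation}

If $k<p$, then $[k]$ is not a dominion of \MIN, so $F_i(\unit_K)\ge\rho$ for some $i\le k$. Applying $F_i$ to the left inequality gives $x_1+\rho(x_{k+1}-x_1)\le F_i(x)\le x_k+d$, whence
\begin{equation}\label{e-up}
  x_{k+1}-x_1\le(x_k-x_1+d)/\rho .
\end{equation}

If $k\ge p$, then $K$ misses $[p]$ and is not a dominion of \MAX, so $F_j(\unit_K)\le1-\rho$ for some $j>k$. Applying $F_j$ to the right inequality gives $x_{k+1}-d\le F_j(x)\le x_n-\rho(x_n-x_k)$, whence
\begin{equation}\label{e-down}
  x_n-x_k\le(x_n-x_{k+1}+d)/\rho .
\end{equation}

Iterate~\eqref{e-up} upwards from $k=1$ and~\eqref{e-down} downwards from $k=n-1$. Since $\rho\le1$,
\[
 \osc{x}=(x_p-x_1)+(x_n-x_p)\le d\sum_{m=1}^{p-1}\rho^{-m}+d\sum_{m=1}^{n-p}\rho^{-m}\le\kappa d .\qedhere
\]
\end{proof}

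\section{Equivalence of the ergodicity conditions}\label{sec-cycle}

We now prove the first part of Theorem~\ref{th-main}. The action spaces are arbitrary nonempty sets.

\begin{proof}[Proof of \eqref{c4}$\Rightarrow$\eqref{c3}]
As $r+g$ is again a bounded payment, we may take $g=0$. For $\varepsilon>0$, the contraction $T/(1+\varepsilon)$ has a fixed point $x$, so that $T(x)=x+\varepsilon x$. By~\eqref{e-basic}, $(1+\varepsilon)\|x\|\le\|x\|+C$. Hence $\|\varepsilon x\|\le C$ and $\|F(x)-x\|\le2C$. Lemmas~\ref{lem-conj} and~\ref{lem-sort} give $\osc{x}\le2\kappa C$. Thus $\lambda:=\varepsilon x_1$ and $u:=x-x_1\unit$ satisfy
\[
  T(u)=\lambda\unit+(1+\varepsilon)u,\qquad |\lambda|\le C,\qquad \|u\|\le2\kappa C .
\]
Let $\varepsilon\to0$ along a sequence for which $(\lambda,u)$ converges. The limit solves~\eqref{e-ergodic}.
\end{proof}

\begin{proof}[Proof of \eqref{c3}$\Rightarrow$\eqref{c2}]
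If $g+T(u)=\lambda\unit+u$, then $(g+T)^k(u)=k\lambda\unit+u$. By nonexpansiveness, $(g+T)^k(0)$ is within $\|u\|$ of this vector, so $(g+T)^k(0)/k\to\lambda\unit$.
\end{proof}

\begin{proof}[Proof of \eqref{c2}$\Rightarrow$\eqref{c1}]
Let $F(\eta)=\eta$ and take $g=\eta$. By~\eqref{e-basic}, the nonexpansive map $\eta+T$ sends $k\eta$ to within $C$ of $(k+1)\eta$. By induction, $\|(\eta+T)^k(0)-k\eta\|\le kC$. So the mean payoff vector, which is constant, lies within $C$ of $\eta$, and $\osc{\eta}\le2C$. This applies to every positive multiple of $\eta$, hence $\osc{\eta}=0$.
\end{proof}

\begin{proof}[Proof of \eqref{c1}$\Rightarrow$\eqref{c4}]
If $I$ and $J$ are conjugate, then
\[
  \unit_J\le F(\unit_J)\le F(\unit_{S\setminus I})\le\unit_{S\setminus I}.
\]
So the sequence $F^k(\unit_J)$ is nondecreasing and stays below $\unit_{S\setminus I}$. Its limit is a fixed point of $F$ equal to $0$ on $I$ and to $1$ on $J$, which contradicts~\eqref{c1}.
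\end{proof}

\section{Hypergraphs and the support of the transition probability}\label{sec-hyper}

\begin{assumption}\label{as-A}
For each $i\in S$, the sets $A_i$ and $B_i$ are compact, and $P_i^{ab}$ is continuous in $a$ for fixed $b$, and in $b$ for fixed $a$.
\end{assumption}

The \emph{support} of $P$ is the set of all $(i,a,b,j)$ with $(P_i^{ab})_j>0$. It determines two directed hypergraphs, in which $i,j$ range over $S$, $a$ over $A_i$, and $b$ over $B_i$.
\begin{itemize}
\item The nodes of $\bar G^+$ are the states and the pairs $(i,a)$. There is an arc from $j$ to $(i,a)$ if $(P_i^{ab})_j>0$ for some $b$. For each $i$, there is a hyperarc with tail $\{i\}\times A_i$ and head $i$.
\item The nodes of $\bar G^-$ are the states and the triples $(i,a,b)$. There is an arc from $j$ to $(i,a,b)$ if $(P_i^{ab})_j>0$. For each $(i,a)$, there is a hyperarc with tail $\{(i,a)\}\times B_i$ and head $i$.
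\end{itemize}
A set of nodes is \emph{closed} if it contains the head of every arc or hyperarc whose whole tail it contains. We write $\Reach(K,G)$ for the smallest closed set of $G$ containing $K$. This is the recursive definition of reachability in~\cite{AGH15}; it allows infinite tails. Two nonempty sets $I,J\subset S$ are \emph{conjugate for the hypergraphs} if
\[
 J=S\setminus\Reach(I,\bar G^-)\qquad\text{and}\qquad I=S\setminus\Reach(J,\bar G^+).
\]

\begin{proposition}\label{prop-hyper}
Under Assumption~\ref{as-A}, every $K\subset S$ satisfies
\[
 S\setminus\Reach(K,\bar G^+)=\Phi^\star(K),\qquad S\setminus\Reach(K,\bar G^-)=\Phi(K).
\]
\end{proposition}

\begin{proof}
A set $L\subset S$ is the trace on $S$ of a closed set if and only if $L$, together with the pairs or triples to which it sends an arc, is closed. This condition reads
\begin{align*}
 \text{in }\bar G^+:&\qquad \forall i\in S\setminus L,\quad\exists a\in A_i,\quad\forall b\in B_i,\qquad P_i^{ab}\unit_L=0;\\
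 \text{in }\bar G^-:&\qquad \forall i\in S\setminus L,\quad\forall a\in A_i,\quad\exists b\in B_i,\qquad P_i^{ab}\unit_L=0.
\end{align*}
Under Assumption~\ref{as-A}, the supremum in the definition of $F_i$ is attained. So is the infimum, because a supremum of continuous functions is lower semicontinuous. Hence the first line says that $F_i(\unit_L)=0$ for all $i\notin L$, that is, $S\setminus L\in\F^-$. Since $P_i^{ab}\unit_{S\setminus L}=1-P_i^{ab}\unit_L$, the second says that $F_i(\unit_{S\setminus L})=1$ for all $i\notin L$, that is, $S\setminus L\in\F^+$.

Now $S\cap\Reach(K,\bar G^+)$ is the smallest trace containing $K$. Its complement in $S$ is therefore the greatest member of $\F^-$ disjoint from $K$. The same holds for $\bar G^-$ and $\F^+$.
\end{proof}

Under Assumption~\ref{as-A} the two notions of conjugacy thus coincide, and \eqref{c4} is equivalent to~\eqref{c5}. Since \eqref{c5} involves only the support of $P$, the proof of Theorem~\ref{th-main} is complete.

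\section{A bound on the solutions and an example}\label{sec-example}

The following by-product is not needed for Theorem~\ref{th-main}.

\begin{corollary}\label{cor-bias}
If $r$ is bounded and $\Gamma(r,P)$ is ergodic, then every solution of~\eqref{e-ergodic} satisfies $\osc{u}\le\kappa\,(\sup r-\inf r)$.
\end{corollary}

\begin{proof}
With $m:=\inf r$ and $M:=\sup r$, we have $F(u)+m\unit\le\lambda\unit+u\le F(u)+M\unit$. Looking at a smallest and a largest entry of $u$ gives $m\le\lambda\le M$. Hence $\|F(u)-u\|\le M-m$, and Lemmas~\ref{lem-conj} and~\ref{lem-sort} apply.
\end{proof}

For finite action spaces, the numbers defining $\rho$ are sums of transition probabilities, so $\rho$ is at least the smallest positive transition probability.

To see that the constant $\kappa$ is attained, let $n\ge2$ and $0<q\le1/2$, and consider the Markov chain with Shapley operator
\[
  T_i(x)=(1-q)x_1+qx_{i+1}\quad(i<n),\qquad T_n(x)=1+x_n .
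\]
Here $\rho=q$. Every dominion contains the state $n$, so the game is ergodic. The ergodic equation is solved by $\lambda=1$, $u_1=0$ and $u_{i+1}=(u_i+1)/q$. Then $\osc{u}=\kappa$, while $\|F(u)-u\|=\sup r-\inf r=1$. So equality holds in both Lemma~\ref{lem-sort} and Corollary~\ref{cor-bias}.

\section{Summary and discussion}

The proof of Theorem~\ref{th-main} consists of Lemmas~\ref{lem-conj} and~\ref{lem-sort}, the four implications of Section~\ref{sec-cycle}, and Proposition~\ref{prop-hyper}. From analysis it uses only the contraction principle, the convergence of bounded monotone sequences, one application of the Bolzano--Weierstrass theorem and, for~\eqref{c5}, the attainment of extrema on compact sets.

Lemma~\ref{lem-sort} is a finite computation. It takes the place of the analysis of extremal entries in~\cite[\S4]{AGH15} combined with~\cite[Thm.~13]{GG04}, or of the nested subsequences in~\cite[\S2.3]{AGH20}. It applies directly to the discounted values, so the bounded orbit theorem~\cite[Thm.~9]{GG04}, on which both earlier proofs depend, is not needed. The Boolean operators of~\cite[\S5]{AGH15} are not needed either.

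The gain over~\cite{AGH20} does not come from the restriction to bounded payments, as the following remark shows.

\begin{remark}
Let $T$ be any order-preserving self-map of $\R^n$ that commutes with the addition of constant vectors. As in~\cite{AGH20}, call a nonempty set $I$ a dominion of \MIN\ if $T_i(t\unit_{S\setminus I})$ stays bounded as $t\to+\infty$ for all $i\in I$. Call a nonempty set $J$ a dominion of \MAX\ if $T_j(-t\unit_{S\setminus J})$ stays bounded for all $j\in J$. Assume that there are no disjoint dominions, and let $\|T(x)-x\|\le d$. Sort $x$ and define $p$ and $K$ as in Lemma~\ref{lem-sort}. Applying $T$ to~\eqref{e-cut} gives
\begin{align*}
  T_i\big((x_{k+1}-x_1)\unit_K\big)&\le x_k-x_1+d &&\text{for } i\le k,\\
  -T_j\big(-(x_n-x_k)\unit_{S\setminus K}\big)&\le x_n-x_{k+1}+d &&\text{for } j>k.
\end{align*}
If $k<p$, we can choose $i\le k$ so that $T_i(t\unit_K)\to+\infty$. If $k\ge p$, we can choose $j>k$ so that $-T_j(-t\unit_{S\setminus K})\to+\infty$. There are only finitely many such functions of $t$, so the same two inductions bound $\osc{x}$ in terms of $T$ and $d$ alone. The fixed point $x$ of $T/(1+\varepsilon)$ satisfies $\|T(x)-x\|=\|\varepsilon x\|\le\|T(0)\|$. Letting $\varepsilon\to0$ as in Section~\ref{sec-cycle} then solves~\eqref{e-ergodic}. This recovers the generalized Perron--Frobenius theorem~\cite[Thm.~1.1]{AGH20} in its additive form.
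\end{remark}

\end{document}
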